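\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\wid}{width}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Price of a Gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gating, in which one neuron multiplies the output or the synaptic weights of
another, is a basic component of attention. Baldi and Vershynin showed that a
linear threshold gate of $n$ inputs, gated by a second one, has the capacity of
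two ordinary neurons, whether the outputs are $0/1$ or $-/+$. They also observed
that gating saves depth. Here we determine how much this saving is worth. With
$0/1$ outputs, a gated pair can be replaced by a standard network with one hidden
layer of two neurons. With $-/+$ outputs, we prove that $\Theta(n)$ hidden neurons
are necessary and sufficient, even if arbitrary real weights are allowed. The
lower bound holds for an explicit pair, and for most pairs with Gaussian weights.
It extends from multiplication to every Boolean operator that is not linearly
separable, and it shows that gating $r$ synapses is worth $\Theta(r)$ neurons. In
particular, a cascade of three threshold gates can require linearly many gates in
depth two. The proof exchanges blocks of inputs in such a way that each hidden
neuron responds to at most one of the exchanges.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
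\tableofcontents

{\it ``The real price of every thing \dots\ is the toil and trouble of acquiring
it.''} Adam Smith, The Wealth of Nations (1776).

\section{Introduction}

A network of threshold neurons with one hidden layer can compute any Boolean
function. A new operation, such as the multiplication of two neuronal outputs, can
therefore only make networks smaller or shallower. But by how much? How many
ordinary neurons does a single multiplication replace?

This question comes from the theory of attention of Baldi and Vershynin
\cite{quarks}. They isolate three elementary mechanisms: activation attention,
output gating, and synaptic gating. They measure each one by its capacity, the
binary logarithm of the number of functions it can implement. For a linear
threshold gate of $n$ inputs that is output-gated by another one, the capacity is
$2n^2(1+o(1))$. The answer is the same for $0/1$ outputs, where multiplication is
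an AND, and for $-/+$ outputs, where it is a negated XOR. It is also the capacity
of an ordinary network with two hidden neurons. By this measure, a gated pair is
worth two neurons. Baldi and Vershynin also point out that gating reduces depth.
Their Boolean example is the XOR of two bits, which again can be implemented with
two hidden neurons.

We show that the advantage of a gated pair is of order $n$, and no larger. Every
product of two $-/+$ threshold gates can be computed with one hidden layer of
$2n+1$ neurons. Linearly many neurons are needed, both for an explicit product and
for most random products. Thus two encodings that have the same capacity to
leading order are very different when one tries to simulate them. More generally,
for any fixed Boolean operator applied to threshold gates, either a bounded hidden
layer always suffices, or the worst case requires $\Omega(n)$ hidden neurons.

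The closest earlier result we know of is due to Maass, Schnitger, and Sontag
\cite{mss}. In comparing sigmoidal and threshold networks, they showed that the
XOR of two majorities has no depth-two threshold circuits of bounded size. For
real inputs, it is classical that some polyhedral regions cannot be recognized
with one hidden layer of any size (e.g.\ \cite{gibson}), but this argument relies
on arbitrarily small neighborhoods, which the Boolean cube does not have. Linear
and superlinear lower bounds for threshold circuits are known for other functions.
The linear bound for the inner product \cite{ros} holds in every depth, so its
method cannot apply to a function computed by three gates. Kane and Williams
\cite{kw} proved that Andreev's function needs $\Omega(n^{3/2}/\log^3 n)$ gates in
depth two, against $O(n)$ gates in depth three, a ratio of about $\sqrt n$ (see
\cite[Section 1.3]{tomar} for later bounds). Here the ratio is of order $n$, and
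the circuit of depth three has only three gates. We are not aware of an earlier
depth-two lower bound of the form $n^{\Omega(1)}$, with unrestricted weights, for
any function of boundedly many linear threshold gates.

In Section \ref{sec:width}, we define the width of a Boolean function and review
multiplexing, which gives the upper bounds. In Section \ref{sec:swap}, we describe
swapping, which gives the lower bounds. In Section \ref{sec:single}, we apply both
techniques to output gating, general compositions, and synaptic gating. In Section
\ref{sec:random}, we treat gates with random weights. The main theorem on swapping
is proved in the Appendix.

\section{Width in the Standard Model}
\label{sec:width}

\subsection{Definition of Width}

Inputs belong to $\{-1,1\}^n$, and outputs are $-/+$ unless stated otherwise. A
linear threshold gate is a function $\sign F(x)$, where $F$ is affine with real
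coefficients. Since the bias can be perturbed, we always assume that activations
do not vanish on the cube. The \emph{width} of a Boolean function $h$, denoted
$\wid(h)$, is the smallest $m$ for which one can write:
\begin{equation}\label{eq:net}
h(x)=\sign\Big(c_0+\sum_{j=1}^m c_j\sign F_j(x)\Big)
\quad\text{for all } x\in\{-1,1\}^n .
\end{equation}
This is a network with one hidden layer in what \cite{quarks} calls the Standard
Model, that is, without gating. Fixing some inputs, or setting two inputs equal,
does not increase the width. All our lower bounds remain true, with the same
proofs, if $c_0$ is replaced by an affine function of $x$. They therefore apply to
general threshold circuits of depth two.

\subsection{Capacity versus Width}

The architecture \eqref{eq:net} has capacity $mn^2(1+o(1))$ for the values of $m$
considered here \cite{capacity}. Comparing this with the capacity of a gated pair
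\cite[Theorem 6.1]{quarks} gives only $m\ge2$. In fact, $2^{2n^2(1-o(1))}$ of the
products of two $-/+$ gates are also ANDs of two gates
\cite[Theorem 6.5]{quarks}, and these have width at most $2$.

Nor are products hard for deeper networks. Let $f=\sign u$, let $g$ be another
threshold gate, and take $M>\max|u|$. Checking the cases $g=1$ and $g=-1$ gives:
\begin{equation}\label{eq:cascade}
fg=\sign\big(-u+M(2a-g+1)\big),\quad\text{where } a=\sign\big(u+M(g-1)\big).
\end{equation}
So $fg$ is computed by a cascade of three neurons. A lower bound on its width has
to use the fact that the hidden neurons in \eqref{eq:net} do not see each other.

\subsection{Multiplexing}

In multiplexing \cite{capacity,quarks}, a large weight on a selector input either
leaves a neuron alone or drives it to a constant. We use the following instance.

\begin{lemma}\label{lem:multi}
If $g$ is a linear threshold gate, then $x_ig(x)-1$ is the sum of two linear
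threshold gates.
\end{lemma}

\begin{proof}
Let $g=\sign v$ and $M>\max|v|$. For both values of $x_i$, we have:
\[
x_ig(x)-1=\sign\big(v(x)+M(x_i-1)\big)+\sign\big(-v(x)-M(x_i+1)\big).\qedhere
\]
\end{proof}

\section{Swapping: A Technique for Width Lower Bounds}
\label{sec:swap}

Our plan is to find a small cube of inputs on which every hidden neuron depends on
at most one direction. The hidden layer then does no useful work on that cube.
This plan is used in \cite{ips,kw}, where the small cube is obtained by fixing
input variables. Our cubes are different: moving along an edge exchanges two long
blocks of inputs.

\subsection{Swap Cubes}

Suppose that $n=2k\ell$. Write an input as a pair $(z,z')$, where
$z=(z_1,\dots,z_k)$ and $z'=(z_1',\dots,z_k')$ consist of blocks in
$\{-1,1\}^\ell$. For $\e\in\{-1,1\}^k$, let $(z,z')^\e$ be the input obtained by
exchanging $z_i$ and $z_i'$ for every $i$ with $\e_i=-1$. These inputs form the
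\emph{swap cube} of $(z,z')$.

Let $F$ be affine and put $G(z)=F(z,z)$. Separating the sums and the differences
of corresponding weights, we obtain linear forms $E_1,\dots,E_k$ such that:
\begin{equation}\label{eq:coeff}
F\big((z,z')^\e\big)=\alpha_0+\sum_{i=1}^k\alpha_i\e_i,
\qquad
\alpha_0=\frac{G(z)+G(z')}2,\qquad \alpha_i=E_i(z_i)-E_i(z_i').
\end{equation}
Given a layer of threshold gates, we call the pair $(z,z')$ \emph{simple} if each
gate, evaluated at $(z,z')^\e$, depends on at most one of $\e_1,\dots,\e_k$.

\subsection{Smooth Flats}

For the explicit examples, $z$ and $z'$ will range over the whole cube. For random
gates, we need to confine them to subsets. A \emph{flat} is a nonempty set of the
form $Z=\{z\in\{-1,1\}^N: Az=b\}$, where $A$ is a real matrix. Let $x$ be uniform
in $\{-1,1\}^N$, and obtain $\tilde x$ by flipping each coordinate of $x$
independently with probability $1/8$. For $K\ge1$, we call $Z$ \emph{$K$-smooth}
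if:
\begin{equation}\label{eq:smooth}
\PP(x\in Z,\ \tilde x\in Z)\le K\,\PP(x\in Z)^2 .
\end{equation}
The whole cube is a $1$-smooth flat. A product of $k$ flats that are $K$-smooth is
a $K^k$-smooth flat.

\subsection{The Swapping Theorem}

The main technical result says that making a pair simple costs a bounded number of
bits per hidden neuron, whatever the weights are. Set:
\begin{equation}
\Gamma(k,K)=2^k\big(152+4\log_2K+\log_2(8k^2+1)\big).
\end{equation}

\begin{theorem}[Swapping]\label{thm:swap}
Let $Z=Z_1\times\dots\times Z_k$, with $Z_i\subseteq\{-1,1\}^\ell$, be a
$K$-smooth flat. For any layer of $m$ linear threshold gates of $2k\ell$ inputs,
the fraction of simple pairs in $Z\times Z$ is at least $2^{-\Gamma(k,K)m}$.
\end{theorem}

The proof, given in the Appendix, has two parts. We first fix the order of
magnitude of $\alpha_0$ for every gate. We then choose the blocks one at a time,
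so that each new coefficient $\alpha_i$ is either negligible or much larger than
all the previous ones.

To apply the theorem, let $B:\{-1,1\}^k\to\{-1,1\}$ be a Boolean operator. We call
$B$ \emph{linearly separable} if it is itself a linear threshold gate. A pair
$(z,z')$ \emph{exhibits} $B$ in a function $h$ if there are signs $\theta_i$ such
that $h((z,z')^\e)=B(\theta_1\e_1,\dots,\theta_k\e_k)$ for all $\e$.

\begin{proposition}\label{prop:tool}
Let $Z$ be as in Theorem \ref{thm:swap}, and suppose that $B$ is not linearly
separable. If the fraction of pairs in $Z\times Z$ that do not exhibit $B$ in $h$
is at most $\eta$, then:
\begin{equation}
\wid(h)\ge\frac{\log_2(1/\eta)}{\Gamma(k,K)} .
\end{equation}
\end{proposition}

\begin{proof}
Take a network \eqref{eq:net} for $h$. On the swap cube of a simple pair, each
hidden gate is a constant or $\pm\e_i$. The activation of the output gate is then
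affine in $\e$, so $h((z,z')^\e)$ is a linearly separable function of $\e$.
Changing the signs of variables preserves linear separability. Hence a simple pair
does not exhibit $B$, and $2^{-\Gamma(k,K)m}\le\eta$.
\end{proof}

\section{Width of Single Unit Attention}
\label{sec:single}

We can now determine the price of each attention mechanism (Table
\ref{tab:price}). The hard examples are built from the \emph{comparison gates}:
\begin{equation}\label{eq:comp}
f_i=\sign(1+u_i),\qquad u_i(z,z')=\sum_{s=1}^\ell2^s(z_{is}-z_{is}').
\end{equation}
The gate $f_i$ compares $z_i$ and $z_i'$ as binary numbers. If $z_i\ne z_i'$, then
$u_i$ is a nonzero multiple of $4$, and so $f_i((z,z')^\e)=\e_if_i(z,z')$.

\begin{table}[ht]
\caption{Worst-case number of hidden neurons needed to replace one neuron attended
by another. Each mechanism has $2n+O(1)$ parameters.}
\label{tab:price}
\centering
\begin{tabular}{ll}
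\toprule
Mechanism & Width\\
\midrule
Additive activation attention & at most $3$\\
Output gating, $0/1$ & at most $2$\\
Output gating, $-/+$ & $\Theta(n)$\\
Synaptic gating of $r$ weights, $-/+$ & $\Theta(r)$\\
Synaptic gating of $r\le n/2$ weights, $0/1$ & $\Theta(r)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Width of Single Attention Units: Output Gating}

\subsubsection{Pairwise Composition ($k=2$)}

The product of two $0/1$ gates is their AND, which needs at most two hidden
neurons. For $-/+$ gates, we have the following theorem.

\begin{theorem}\label{thm:pair}
As $f$ and $g$ range over the $-/+$ linear threshold gates of $n$ inputs:
\begin{equation}
\frac{n-7}{2516}\le\max_{f,g}\ \wid(fg)\le2n+1 .
\end{equation}
The lower bound holds for two comparison gates.
\end{theorem}

\begin{proof}
Let $f=\sign(w_0+\sum_iw_ix_i)$. As in \cite[Theorem 6.6]{quarks}, we can move the
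gating from the output to the synapses, which gives
$fg=\sign(w_0g+\sum_iw_ix_ig)$. By Lemma \ref{lem:multi}, this has the form
\eqref{eq:net} with $m=2n+1$.

For the lower bound, assume $n\ge8$, let $\ell=\lfloor n/4\rfloor$, and fix all
but $4\ell$ inputs. Let $h=f_1f_2$, with $f_1,f_2$ as in \eqref{eq:comp}, and let
$Z$ be the whole cube. Every pair with $z_1\ne z_1'$ and $z_2\ne z_2'$ exhibits
the operator $\e_1\e_2$, which is not linearly separable. Proposition
\ref{prop:tool} applies with $\eta=2^{1-\ell}$. Since $\Gamma(2,1)<629$, it gives
$\wid(h)\ge(\ell-1)/629\ge(n-7)/2516$.
\end{proof}

\begin{remark}
The smallest fully connected architecture \eqref{eq:net} that contains all gated
pairs thus has $\Theta(n^2)$ weights and capacity $\Theta(n^3)$. These are the
orders of magnitude for a full quadratic threshold gate \cite{polynomial}.
\end{remark}

\begin{remark}
By \eqref{eq:cascade}, three gates in depth three can require $\Omega(n)$ gates in
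depth two. Similarly, if $f=\sign u$ and $g=\sign v$, then
$fg=\sign(|u+v|-|u-v|)$. So replacing a hidden layer of four ReLU units can
require $\Omega(n)$ threshold units.
\end{remark}

\subsubsection{General Composition ($k\ge2$)}

The Composition Theorem of \cite{quarks} gives the same leading-order capacity to
all irreducible operators with a fixed number of variables. Width divides the
operators into two classes.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $B$ be a Boolean operator in $k$ variables, and let $n\ge2k$. If $B$ is
linearly separable, then $\wid(B(f_1,\dots,f_k))\le k$ for all linear threshold
gates $f_1,\dots,f_k$. Otherwise, the comparison gates with
$\ell=\lfloor n/2k\rfloor$ satisfy:
\begin{equation}
\wid\big(B(f_1,\dots,f_k)\big)\ge\frac{\lfloor n/2k\rfloor-\log_2k}{\Gamma(k,1)} .
\end{equation}
\end{theorem}

\begin{proof}
In the first case, use $B$ as the output gate. In the second case, fix the unused
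inputs. Every pair with $z_i\ne z_i'$ for all $i$ exhibits $B$. Apply Proposition
\ref{prop:tool} to the whole cube, with $\eta=k2^{-\ell}$.
\end{proof}

\subsection{Width of Single Attention Units: Synaptic Gating}

Suppose now that a gate $g$ multiplies $r$ of the $n$ input weights of another
gate. The resulting function is:
\begin{equation}\label{eq:syn}
h=\sign(P+gQ),
\end{equation}
where $Q$ is the linear form made of the $r$ gated terms, and $P$ contains the
other terms and the bias.

\begin{theorem}\label{thm:syn}
For $1\le r\le n$, the largest width of a function \eqref{eq:syn} with $r$ gated
weights lies between $(r-7)/2516$ and $2r+2$.
\end{theorem}

\begin{proof}
Perturb the bias so that $P\pm Q$ have no zeros on the cube, and take
$M>\max|Q|$. Then:
\begin{equation}\label{eq:synsim}
h=\sign\big(M\sign(P+Q)+M\sign(P-Q)+gQ\big).
\end{equation}
Indeed, both sides equal $\sign P$ when $|P|>|Q|$, and $\sign(gQ)$ when $|P|<|Q|$.
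By Lemma \ref{lem:multi}, $gQ$ is a constant plus a linear combination of $2r$
gates. This proves the upper bound.

For the lower bound, assume $r\ge8$ and place the blocks $z_1,z_1',z_2,z_2'$, of
length $\ell=\lfloor r/4\rfloor$, among the gated inputs. Take $P=1$, $Q=u_1$, and
$g=f_2$. Then $h=f_1f_2$ whenever $z_1\ne z_1'$, and the proof of Theorem
\ref{thm:pair} applies unchanged.
\end{proof}

\begin{remark}
Additive activation attention is \eqref{eq:syn} with a constant $Q$. In this case
\eqref{eq:synsim} uses three hidden neurons.
\end{remark}

\begin{remark}
The same bounds hold for a $0/1$ gating unit if $r\le n/2$. For the upper bound,
write $g=(1+g')/2$ and apply \eqref{eq:synsim} to $P+Q/2$, $Q/2$, and $g'$. For
the lower bound, place the four blocks among the ungated inputs, and take
$g=(1-f_2)/2$ and $P=1+u_1$. Let $Q$ be $-2u_1$, evaluated on a second copy of
$(z_1,z_1')$ placed among the gated inputs. Setting the two copies equal gives
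$\sign(1+f_2u_1)$ again.
\end{remark}

\section{Width of Random Attention Units}
\label{sec:random}

Comparison gates are very special. In \cite[Section 6.1]{quarks}, output gating is
illustrated by two gates with random weight vectors, whose product is in general
not linearly separable. We now show that such a product typically has linear
width.

\begin{theorem}\label{thm:random}
For every $k$ there is a constant $c_k>0$ with the following property. Let $B$ be
an operator in $k$ variables that is not linearly separable. Let
$f_j(x)=\sign\ip{w^j}{x}$, where $w^1,\dots,w^k$ are independent standard Gaussian
vectors in $\R^n$. For every $\delta\in(0,1)$ and all sufficiently large $n$, with
probability at least $1-\delta$:
\begin{equation}
\wid\big(B(f_1,\dots,f_k)\big)\ge\frac{c_k\,n}{\log_2(2/\delta)} .
\end{equation}
\end{theorem}

A random gate is affected by all $k$ exchanges, and the center of a swap cube need
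not lie near its hyperplane. We correct both defects by restricting the inputs.
The first lemma finds a smooth flat on which several Gaussian forms are almost
constant. It uses the following case of Kesten's inequality \cite{kesten}: if
$\xi_1,\dots,\xi_s$ are i.i.d.\ integer-valued random variables that take each
value with probability at most $\tau\le1/2$, then their sum takes each value with
probability at most $C\tau/\sqrt s$, where $C$ is an absolute constant.

\begin{lemma}\label{lem:flat}
Fix $D\ge1$ and $\delta\in(0,1)$, and let $\tau=2^{-\ell/8D}$. Let $A$ be a
$D\times\ell$ matrix with independent standard Gaussian entries. With probability
at least $1-\delta-o(1)$ as $\ell\to\infty$, there are a $(C_D/\delta)$-smooth
flat $Z\subseteq\{-1,1\}^\ell$ and a vector $t\in\R^D$ such that:
\begin{equation}
|Z|\ge2^{\ell/2},\qquad \|t\|_\infty\le\sqrt{8D\ell},\qquad
\|Az-t\|_\infty\le\ell\tau\quad\text{for all }z\in Z .
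\end{equation}
Here $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
Let $\hat A$ be obtained by rounding each entry of $A/\tau$ to the nearest
integer. Its entries are i.i.d.\ and symmetric, and take each value with
probability at most $\tau$. With $x,\tilde x$ as in \eqref{eq:smooth}, let
$X=\PP_{x,\tilde x}(\hat Ax=\hat A\tilde x)$. If $x$ and $\tilde x$ differ in
$s\ge1$ coordinates, then Kesten's inequality, applied to each row, shows that
$\hat Ax=\hat A\tilde x$ with probability at most $(C\tau/\sqrt s)^D$ over $A$.
The number $s$ is binomial with mean $\ell/8$, so
$\PP(s<\ell/16)\le e^{-\ell/64}$. Since $7/8<2^{-1/8}$, we get:
\[
\E X\le(7/8)^\ell+(C\tau)^D\big(e^{-\ell/64}+(16/\ell)^{D/2}\big)
\le C_D'\,(\tau/\sqrt\ell)^D .
\]
Thus, with probability at least $1-\delta-o(1)$, we have
$X\le C_D'\delta^{-1}(\tau/\sqrt\ell)^D$ and every row of $\hat A$ has Euclidean
norm at most $2\sqrt\ell/\tau$. Fix such a matrix.

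By Chebyshev's inequality, $\hat Ax$ lies in the box
$\|b\|_\infty\le\sqrt{8D\ell}/\tau$ with probability at least $1/2$. This box has
$V\le C_D''(\sqrt\ell/\tau)^D$ integer points. Let $\sigma_b=\PP(\hat Ax=b)$, and
call $b$ popular if it lies in the box and $\sigma_b\ge1/(4V)$. The popular points
have total probability at least $1/4$. Therefore:
\[
\sum_{b\text{ popular}}\PP(\hat Ax=\hat A\tilde x=b)\le X,
\qquad
\sum_{b\text{ popular}}\sigma_b^2\ge\frac1{16V}.
\]
So for some popular $b$, the flat $Z=\{z:\hat Az=b\}$ satisfies
\eqref{eq:smooth} with constant $16VX\le C_D/\delta$. Its size is at least
$2^\ell/(4V)\ge2^{\ell/2}$ for large $\ell$. The vector $t=\tau b$ has the
required properties.
\end{proof}

The second lemma lets us cancel the remaining constants with spare inputs. It is a
standard second moment estimate from number partitioning \cite{kklo,costello},
which we prove in the form needed here.

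\begin{lemma}\label{lem:hit}
Fix $k$ and $C_0$. Let $r^1,\dots,r^k$ be independent standard Gaussian vectors in
$\R^L$, let $|t_j|\le C_0\sqrt L$ for all $j$, and let $2^{-L/2k}\le\tau\le1$.
With probability $1-o(1)$ as $L\to\infty$, uniformly in $t$ and $\tau$, some
$y\in\{-1,1\}^L$ satisfies $|\ip{r^j}{y}-t_j|\le\tau$ for all $j$.
\end{lemma}

\begin{proof}
Let $Y$ be the number of such vectors $y$. Then
$\E Y\ge2^L(c\tau/\sqrt L)^k\to\infty$, where $c>0$ depends on $C_0$. For
$y'\ne\pm y$, the variables $\ip{r^j}{y}/\sqrt L$ and $\ip{r^j}{y'}/\sqrt L$ are
standard Gaussians with correlation $\rho=\ip{y}{y'}/L$. The ratio of their joint
density at $(a,b)$ to the product of their densities is:
\[
\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)}
\le\frac1{\sqrt{1-\rho^2}}\exp\frac{|\rho|(a^2+b^2)}2 .
\]
Only values with $|a|,|b|\le C_0+1$ matter. Hence, for independent uniform $y$ and
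$y'$:
\[
\E Y^2\le2\,\E Y+(\E Y)^2\,
\E\Big[(1-\rho^2)^{-k/2}e^{k(C_0+1)^2|\rho|}\,;\ |\rho|<1\Big].
\]
Now $1-\rho^2\ge2/L$ when $|\rho|<1$, and
$\PP(|\rho|>L^{-1/4})\le2e^{-\sqrt L/2}$. So the last expectation is at most
$1+o(1)$, and $\PP(Y>0)\ge(\E Y)^2/\E Y^2\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $\ell=\lfloor n/(2k+1)\rfloor$, $D=2k-1$, and $\tau=2^{-\ell/8D}$. Write the
input as $(z,z',y)$, where $y$ has length $L=n-2k\ell\ge\ell$. As in
\eqref{eq:coeff}, the activation of $f_j$ at $((z,z')^\e,y)$ is:
\begin{equation}\label{eq:gauss}
\frac1{\sqrt2}\sum_{i=1}^k\ip{a_i^j}{z_i+z_i'}
+\frac1{\sqrt2}\sum_{i=1}^k\e_i\ip{e_i^j}{z_i-z_i'}+\ip{r^j}{y}.
\end{equation}
The vectors $a_i^j$, $e_i^j$, $r^j$ are obtained from the $w^j$ by an orthogonal
change of variables, so they are independent standard Gaussian vectors. We will
make all of \eqref{eq:gauss} negligible except the term containing $e_j^j$.

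For each $i$, apply Lemma \ref{lem:flat}, with $\delta/2k$ in place of $\delta$,
to the matrix whose $D$ rows are the $a_i^j$ for all $j$ and the $e_i^j$ for
$j\ne i$. With probability at least $1-\delta/2-o(1)$, this gives flats
$Z_1,\dots,Z_k$. Their product $Z$ is $K$-smooth, with $K=(2kC_D/\delta)^k$. Let
$t_i^j$ be the constant that approximates $\ip{a_i^j}{z_i}$ on $Z_i$. These
choices do not involve the vectors $r^j$ and $e_j^j$, and we condition on them.

By Lemma \ref{lem:hit}, with probability $1-o(1)$ there is a $y$ such that
$|\ip{r^j}{y}+\sqrt2\sum_it_i^j|\le\tau$ for all $j$. Fix this $y$, and let
$h(z,z')$ be the resulting restriction of $B(f_1,\dots,f_k)$. For $z,z'\in Z$, the
activation \eqref{eq:gauss} differs from $\e_j\ip{e_j^j}{z_j-z_j'}/\sqrt2$ by at
most $\sqrt2(2k-1)\ell\tau+\tau\le3k\ell\tau$. So $(z,z')$ exhibits $B$ in $h$
provided that:
\begin{equation}\label{eq:sep}
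|\ip{e_j^j}{z_j-z_j'}|>5k\ell\tau\quad\text{for all }j .
\end{equation}
The fraction of pairs with $z_j=z_j'$ is $1/|Z_j|\le\tau$. If $z_j\ne z_j'$, then
$\ip{e_j^j}{z_j-z_j'}$ is Gaussian with standard deviation at least $2$, so it
violates \eqref{eq:sep} with probability at most $2k\ell\tau$. The expected
fraction of pairs violating \eqref{eq:sep} is therefore at most $3k^2\ell\tau$. By
Markov's inequality, this fraction is at most $\sqrt\tau$ with probability
$1-o(1)$.

For large $n$, all these events occur together with probability at least
$1-\delta$. Proposition \ref{prop:tool} then gives
$\wid(h)\ge\ell/(16D\,\Gamma(k,K))$. Since $\Gamma(k,K)$ is at most
$\log_2(2/\delta)$ times a constant depending on $k$, the theorem follows.
\end{proof}

\section{Conclusion}

Capacity counts the functions that an attention mechanism can compute, while width
measures the cost of computing the same functions without the mechanism. The two
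measures can be far apart. Activation attention and $0/1$ output gating can be
replaced by at most three hidden neurons. Output gating with $-/+$ units is worth
$\Theta(n)$ hidden neurons, in the worst case and for typical Gaussian weights.
Synaptic gating covers the whole range in between. This confirms the view of
\cite{quarks} that gating saves depth, and it gives the exact order of the saving
for a single gating unit.

Several questions remain. Our bounds concern exact computation, and we have made
no attempt to optimize the constants. For a product of $k\ge3$ gates, multiplexing
on $k-1$ inputs at a time gives width $O(n^{k-1})$, while our lower bound is only
linear. The proof also uses the linearity of the hidden activations in an
essential way, so it does not cover hidden polynomial threshold gates. Finally, we
do not know whether the prices add up in a layer: can $m$ gated pairs on the same
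$n$ inputs require $\Omega(mn)$ ordinary hidden neurons?

\section{Appendix: Detailed Proof of Theorem \ref{thm:swap}}

The \emph{scale} of a nonzero real number $a$ is
$\kappa(a)=\lfloor\log_2|a|\rfloor$. The values of an affine function on the cube
can have many different scales. The first lemma shows that the Shannon entropy of
the scale is nevertheless bounded, independently of the dimension and of the
weights.

Its proof uses the noise operator $T_\rho$, $0\le\rho\le1$. The value
$T_\rho\psi(x)$ is the mean of $\psi$ after each coordinate of $x$ is flipped
independently with probability $(1-\rho)/2$. This operator is self-adjoint,
preserves means and positivity, and satisfies $T_\rho T_{\rho'}=T_{\rho\rho'}$.
Bonami's hypercontractive inequality (\cite{bonami}; see
\cite[Chapter 9]{odonnell}) states that, for every real function $\psi$ on the
cube with the uniform probability measure:
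\begin{equation}\label{eq:hyper}
\|T_\rho\psi\|_2\le\|\psi\|_{1+\rho^2}.
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $z$ be uniform on a $K$-smooth flat $Z\subseteq\{-1,1\}^N$, and let $G$ be an
affine function with no zeros on $Z$. Then the entropy of $\kappa(G(z))$ is at
most $151+4\log_2K$ bits.
\end{lemma}

\begin{proof}
Let $U_s=\{z\in Z:\kappa(G(z))=s\}$ and $p_s=\PP(z\in U_s)$. Fix
$\theta\in(0,1]$ and a residue class modulo $3$. Let $\Lambda$ be the set of
scales $s$ in this class with $0<p_s\le\theta$. Put $U=\bigcup_{s\in\Lambda}U_s$
and $q=\PP(z\in U)$. We will bound $q$ by counting parallelograms in $U$.

\smallskip\noindent\emph{Step 1: A random parallelogram.}
Write $Z=\{z:Az=b\}$. Choose a uniformly random subset $S$ of the coordinates,
independent of $z$. Let $A_S$ consist of the corresponding columns, and put
$\xi=A_Sz_S$. Given $S$ and $\xi$, the point $z$ is uniform on the product set:
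\[
\{z_S:A_Sz_S=\xi\}\times\{z_{S^c}:A_{S^c}z_{S^c}=b-\xi\}.
\]
Let $z'$ be an independent uniform point of the same product set, and consider the
four corners:
\[
(z_S,z_{S^c}),\qquad(z_S,z'_{S^c}),\qquad(z'_S,z_{S^c}),\qquad(z'_S,z'_{S^c}).
\]
Two applications of the Cauchy--Schwarz inequality show that, given $S$ and $\xi$,
all four lie in $U$ with probability at least $\PP(z\in U\mid S,\xi)^4$. By
Jensen's inequality, the unconditional probability is at least $q^4$.

Since $G$ is affine, its values at the first and last corners have the same sum as
its values at the other two. Suppose that all four corners lie in $U$, and that
the largest scale $s$ among them occurs only once. Then one value has modulus at
least $2^s$ and the other three have modulus less than $2^{s-2}$, which is
impossible. So two of the four corners lie in the same $U_s$.

Two corners that share their $S$-part both lie in $U_s$ with probability
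$\E\big[\PP(z\in U_s\mid S,z_S)^2\big]$. The same holds for corners that share
their $S^c$-part, because $S^c$ is distributed like $S$. For opposite corners the
probability is $\E\big[\PP(z\in U_s\mid S,\xi)^2\big]$, which is no larger, by
Jensen's inequality. Summing over the six pairs of corners gives:
\begin{equation}\label{eq:box}
q^4\le6\sum_{s\in\Lambda}\E\big[\PP(z\in U_s\mid S,z_S)^2\big].
\end{equation}

\smallskip\noindent\emph{Step 2: Passing to the whole cube.}
Let $x$ be uniform on the cube and $\sigma=\PP(x\in Z)$. Put
$\phi=\mathbf 1_Z/\sigma$ and $\phi_s=\mathbf 1_{U_s}/\sigma$. For any function
$\psi$, write $\psi^S=\E[\psi(x)\mid x_S]$. For fixed $S$, the density of $z_S$ is
$\phi^S$, and $\PP(z\in U_s\mid S,z_S)=\phi_s^S/\phi^S$. Let
$Q=\sum_{s\in\Lambda}(\phi_s^S)^2$, and note that $Q\le(\phi^S)^2$. With the
convention $0/0=0$, the sum in \eqref{eq:box} equals:
\[
\E_{S,x}\big[Q/\phi^S\big]\le\E_{S,x}\sqrt Q\le(\E_{S,x}Q)^{1/2}.
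\]
Moreover, $\E_x(\psi^S)^2=\E_x[\psi\,\psi^S]$ and $\E_S\psi^S=T_{1/2}\psi$. Hence:
\begin{equation}\label{eq:stab}
q^4\le6\Big(\sum_{s\in\Lambda}\|T_{\sqrt{1/2}}\,\phi_s\|_2^2\Big)^{1/2}.
\end{equation}

\smallskip\noindent\emph{Step 3: Hypercontractivity.}
Let $\psi_s=T_{\sqrt{3/4}}\,\phi_s$. These functions are nonnegative, and
$\|\psi_s\|_1=p_s$. By \eqref{eq:smooth}:
\[
\sum_{s\in\Lambda}\|\psi_s\|_2^2\le\|T_{\sqrt{3/4}}\,\phi\|_2^2
=\E_x[\phi\,T_{3/4}\phi]\le K .
\]
Inequality \eqref{eq:hyper} with $\rho^2=2/3$, followed by H\"older's inequality,
gives:
\[
\|T_{\sqrt{1/2}}\,\phi_s\|_2^2=\|T_{\sqrt{2/3}}\,\psi_s\|_2^2
\le\|\psi_s\|_{5/3}^2\le(p_s^2)^{1/5}\big(\|\psi_s\|_2^2\big)^{4/5}.
\]
We have $\sum_{s\in\Lambda}p_s^2\le\theta$. By H\"older's inequality again, the
sum in \eqref{eq:stab} is at most $\theta^{1/5}K^{4/5}$. Thus
$q\le6^{1/4}(K^4\theta)^{1/40}$.

\smallskip\noindent\emph{Step 4: Entropy.}
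Adding the three residue classes, we get
$\PP(p_{\kappa(G(z))}\le\theta)\le5(K^4\theta)^{1/40}$. The entropy is the mean of
$\log_2(1/p_{\kappa(G(z))})$, so it is at most:
\[
\int_0^\infty\min\big(1,\,5K^{1/10}2^{-\lambda/40}\big)\,d\lambda
=4\log_2K+40\log_25+\frac{40}{\ln2}\le4\log_2K+151 .\qedhere
\]
\end{proof}

The next lemma says that a bounded number of colors is enough to exclude a range
of distances on the line. Such periodic colorings are classical
(e.g.\ \cite{ees}).

\begin{lemma}\label{lem:color}
Let $\mu>0$ and $R=8k^2+1$. The real line can be colored with $R$ colors so that
any two numbers $a,a'$ of the same color satisfy $|a-a'|<\mu/2k$ or
$|a-a'|>4k\mu$.
\end{lemma}

\begin{proof}
Color $a$ by the residue of the integer $\lfloor2ka/\mu\rfloor$ modulo $R$. If the
two integers are equal, then $|a-a'|<\mu/2k$. If they differ by at least $R$, then
$|a-a'|>(R-1)\mu/2k=4k\mu$.
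\end{proof}

We will impose this alternative on the coefficients in \eqref{eq:coeff}, one after
the other. For a sequence $(\alpha_0,\dots,\alpha_k)$ and $1\le s\le k$, define:
\[
\mu_s=\max\big(1,|\alpha_1|,\dots,|\alpha_{s-1}|\big).
\]
Call the index $s$ \emph{small} if $|\alpha_s|<\mu_s/2k$, and \emph{large} if
$|\alpha_s|>4k\mu_s$. Call the sequence \emph{$i$-separated} if $1\le\alpha_0<2$
and each of the indices $1,\dots,i$ is small or large.

\begin{lemma}\label{lem:dominate}
If $(\alpha_0,\dots,\alpha_k)$ is $k$-separated, then
$\sign(\alpha_0+\sum_i\alpha_i\e_i)$ depends on at most one of $\e_1,\dots,\e_k$.
\end{lemma}

\begin{proof}
If all the indices are small, then every $\mu_s$ equals $1$. In this case
$\sum_{i\ge1}|\alpha_i|<1/2<\alpha_0$, and the sign is constant. Otherwise, let
$s$ be the last large index. The earlier coefficients satisfy:
\[
\alpha_0+|\alpha_1|+\dots+|\alpha_{s-1}|\le(s+1)\mu_s\le2k\mu_s<|\alpha_s|/2 .
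\]
Every $i>s$ is small and has $\mu_i=|\alpha_s|$, so
$\sum_{i>s}|\alpha_i|\le|\alpha_s|/2$. The sign is therefore
$\e_s\sign\alpha_s$.
\end{proof}

With these three lemmas, we can prove the Swapping Theorem.

\begin{proof}[Proof of Theorem \ref{thm:swap}]
Let the gates be $\sign F_1,\dots,\sign F_m$, and put $G_j(z)=F_j(z,z)$. The
functions $G_j$ have no zeros on $Z$. By Lemma \ref{lem:entropy} and the
subadditivity of entropy, the list of the signs and scales of
$G_1(z),\dots,G_m(z)$ has entropy at most $(152+4\log_2K)m$. A random variable of
entropy $H$ takes some value with probability at least $2^{-H}$. Multiplying a
function $F_j$ by a nonzero constant does not change which pairs are simple. We
may therefore assume that:
\begin{equation}\label{eq:start}
\PP\big(1\le G_j(z)<2\text{ for all }j\big)\ge(2^{152}K^4)^{-m}.
\end{equation}
Let $E_{ji}$ and $\alpha_{ji}$ be the forms and the coefficients associated with
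$F_j$ by \eqref{eq:coeff}, and let $\mu_{ji}$ be the corresponding maxima.

For $0\le i\le k$, let $\Omega_i$ be the set of pairs $(z,z')\in Z\times Z$ such
that $z_s=z_s'$ for all $s>i$. Call a pair in $\Omega_i$ \emph{$i$-good} if
$(\alpha_{j0},\dots,\alpha_{jk})$ is $i$-separated for every $j$. Let $\pi_i$ be
the fraction of $i$-good pairs in $\Omega_i$. Then $\pi_0$ is the probability in
\eqref{eq:start}. We claim that, with $R=8k^2+1$:
\begin{equation}\label{eq:step}
\pi_i\ge R^{-m}\pi_{i-1}^2\qquad\text{for }1\le i\le k .
\end{equation}

Fix all the blocks $(z_s,z_s')$ with $s\ne i$, subject to $z_s=z_s'$ for $s>i$.
This fixes $\alpha_{j1},\dots,\alpha_{j,i-1}$, and hence $\mu_{ji}$, for every
$j$. Let $Y$ be the set of $y\in Z_i$ for which the choice $z_i=z_i'=y$ gives an
$(i-1)$-good pair. Assign to each $y\in Y$ a list of $m$ colors, the $j$-th being
the color of $E_{ji}(y)$ in Lemma \ref{lem:color} with $\mu=\mu_{ji}$.

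Suppose that $y,y'\in Y$ have the same list, where $y=y'$ is allowed. Then the
choice $(z_i,z_i')=(y,y')$ gives an $i$-good pair. Indeed, for every $j$:
\begin{enumerate}
\item the coefficient $\alpha_{j0}$ is the average of its values for the choices
$(y,y)$ and $(y',y')$, so it lies in $[1,2)$;
\item the coefficients $\alpha_{j1},\dots,\alpha_{j,i-1}$ have not changed;
\item the index $i$ is small or large, since $\alpha_{ji}=E_{ji}(y)-E_{ji}(y')$ is
a difference of two numbers of the same color.
\end{enumerate}
There are $R^m$ possible lists. By the Cauchy--Schwarz inequality, at least
$R^{-m}|Y|^2$ ordered pairs $(y,y')$ have the same list. The mean of $|Y|/|Z_i|$
over the fixed blocks is $\pi_{i-1}$, so the mean of its square is at least
$\pi_{i-1}^2$. This proves \eqref{eq:step}.

Inequality \eqref{eq:step} can be written as
$R^{-m}\pi_i\ge(R^{-m}\pi_{i-1})^2$. Iterating it and using \eqref{eq:start}
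yields:
\[
\pi_k\ge(R^{-m}\pi_0)^{2^k}\ge(2^{152}K^4R)^{-2^km}=2^{-\Gamma(k,K)m}.
\]
Finally, $\Omega_k=Z\times Z$, and every $k$-good pair is simple by Lemma
\ref{lem:dominate}.
\end{proof}

\end{document}
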